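# The Communication Cost of PCA-Based Network Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

In PCA-based network anomaly detection, each of $n$ monitors observes one coordinate of the traffic, and a coordinator looks for changes in the residual subspace. We determine how many bits this task requires. For Gaussian traffic with a known baseline, a window of $m$ time steps, and a change of Frobenius norm $\theta\le1$ in the residual covariance, the optimal cost is

$$\frac{n^{3/2}}{\theta^2}+\frac{n^3}{m\theta^4},$$

up to factors polynomial in the number of principal components, the residual condition number and a logarithm. Without feedback from the coordinator the cost is $n^2/\theta^2$. One round of feedback attains the optimum, while the lower bound allows unlimited adaptive interaction. For network-wide anomalies on a white baseline, we determine the tradeoff up to constant factors.

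## 1 Introduction

Some failures of a large network are invisible at every individual link. They appear only in the joint behavior of many links, so finding them requires communication. A designer needs to know how much bandwidth a given sensitivity costs.

Lakhina et al. [13] showed that such anomalies can be exposed by removing the leading principal components of the traffic and examining the remainder. Huang et al. [11] made this method distributed. Their monitors filter local measurements, and their coordinator maintains an approximate covariance matrix and sends feedback. Under a stochastic model of the filtering errors, they bounded the resulting loss of accuracy.

That analysis concerns one protocol. It leaves open the best tradeoff that any protocol can achieve, and whether feedback improves it. These questions are difficult because monitors hold different coordinates of the same samples, may reuse their data many times, and may be selected in response to earlier messages.

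In this paper we answer both questions for anomalies that change the residual covariance over a time window. With a long window, about $n^{3/2}/\theta^2$ bits are necessary and sufficient. Without feedback, about $n^2/\theta^2$ bits are needed. We also find the optimal cost for shorter windows, down to essentially the shortest one that a centralized detector can use. The main contribution is the lower bound.

**Prior Work.** For an identity baseline, centralized testing requires a window of order $n/\theta^2$ [5]. The study of testing under communication constraints goes back to Ahlswede and Csiszár [2]. For two parties with scalar data, Hadar et al. [10] showed that resolving a correlation $\rho$ costs $\Theta(\rho^{-2})$ bits and that one-way protocols are optimal. Sahasranand and Tyagi [17] studied correlation testing between a vector and a scalar.

The closest multivariate work is that of Rahmani et al. [15]. They show that estimating a covariance matrix to spectral error $\theta$ costs about $n^2/\theta^2$ bits, even for two interacting parties that each hold half of the coordinates. Our result makes detection polynomially cheaper than this. They also observe that the party with fewer coordinates should be the one to transmit, an idea that our protocols use. Acharya et al. [1] separate interactive from noninteractive testing in a different model, where each user holds an independent sample and speaks once. To our knowledge, the communication cost of covariance or mutual independence testing among $n$ such monitors was not previously known.

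Our lower bound builds on three earlier ideas. Eldan [9] proved a one-sided inequality for second Hermite coefficients, and Chang et al. [7] derived a discrete version from Beckner's inequality [4] at imaginary correlation. Conditioning on a common Gaussian component to restore independence appears in [10, 14]. Accumulating second derivatives along a random walk appears in [16, 19]. What we add is a second-moment bound for these derivatives that exhibits cancellation across all pairs of monitors, for arbitrary protocols.

**Organization.** Section 2 defines the problem. Section 3 states the results and outlines the methods. Section 4 evaluates the tradeoff, and Section 5 concludes. The appendix contains the proofs.

## 2 Problem description and background

The data form an $m\times n$ matrix $\mathbf Y$ with independent rows $\mathbf y(t)\sim N(0,\Sigma)$. Monitor $i$ sees only column $\mathbf Y_i$.

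Normal traffic has a known covariance $\Sigma_0$, with eigenvalues scaled so that $\lambda_1\ge\dots\ge\lambda_n=1$. Let $\mathbf P$ contain its first $k$ eigenvectors, and let $\mathbf C=\mathbf I-\mathbf P\mathbf P^T$ project onto the residual subspace. The coordinator must distinguish

$$\mathcal H_0:\ \Sigma=\Sigma_0\qquad\text{from}\qquad \mathcal H_1:\ \|\mathbf C(\Sigma-\Sigma_0)\mathbf C\|_F\ge\theta. \tag{1}$$

The anomaly may have any rank and involve any set of links. Unlike the single-step volume anomalies of [11, 13], it persists through the window. For $k=0$ and $\Sigma_0=\mathbf I$, this is the classical identity test for a covariance matrix.

**Protocols.** In a protocol *with feedback*, the coordinator repeatedly selects a monitor, which sends one bit. Both the selection and the bit may depend on all earlier bits. Public and private randomness are allowed. This is the blackboard model. In a protocol *without feedback*, each monitor sends one message, computed from its own column and the randomness, with length fixed by the public randomness.

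The *cost* is the maximum total number of bits sent by monitors. As in [11], feedback is not charged. A protocol *succeeds* if its false-alarm probability plus its worst missed-detection probability is at most $1/3$. Let $B_{\rm fb}$ and $B_{\rm no}$ be the least costs of successful protocols for (1), with and without feedback.

We write $\lesssim$ for inequality up to an absolute constant. Logarithms are natural.

## 3 Optimal distributed anomaly detection

**Theorem 1.** *There are absolute constants $c,c_0,n_0>0$ with the following property. Let $n\ge n_0$, $k\le cn$ and $0<\theta\le1$. Put*

$$\Lambda=\lceil c_0(k+1)\lambda_{k+1}\log(n\lambda_1/\theta)\rceil,\qquad \Psi=\frac{n^{3/2}}{\theta^2}+\frac{n^3}{m\theta^4}.$$

*For every baseline and every $m\ge4\Lambda^9n/\theta^2$,*

$$\Psi\lesssim B_{\rm fb}\lesssim\Lambda^{21}\Psi,\qquad \frac{n^2}{\theta^2}\lesssim B_{\rm no}\lesssim\Lambda^{12}\frac{n^2}{\theta^2}.$$

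*The upper bound on $B_{\rm fb}$ uses one round of feedback. The lower bounds hold for every $m$.*

The strength $\lambda_1$ of normal traffic enters only through a logarithm, and nothing is assumed about the principal directions. We have not optimized the powers of $\Lambda$.

### 3.1 Overview of our approach

**Local Processing at Monitors.** A set of *pivot* monitors transmits its measurements, which lets every other monitor cancel the normal traffic locally. Randomly chosen *anchor* monitors also transmit. The coordinator broadcasts these messages. Each monitor then correlates its own series with those of the anchors and returns a short summary.

**Global Decision-Making at the Coordinator.** The coordinator projects the summaries onto the residual subspace and measures their squared deviation from the baseline.

To see the source of the saving, suppose all correlations have magnitude $\rho\approx\theta/n$. One anchor sends $b$ samples. Each monitor's normalized squared correlation then has a bias of order $b\rho^2$, and $n$ replies reveal this bias once $b\rho^2\gtrsim n^{-1/2}$. This gives $b\approx n^{3/2}/\theta^2$. Localized anomalies require anchors at several scales (Section 6.3).

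### 3.2 A lower bound for all protocols

Let $\mathbf G$ be a symmetric $n\times n$ matrix with zero diagonal and independent uniform signs above it. Fix an absolute constant $c_1$ such that $\mathbb E\|\mathbf G\|_2\le c_1\sqrt n$ for all $n$ [18]. Let $\mu$ be the law of $\mathbf G$ conditioned on $\|\mathbf G\|_2\le100c_1\sqrt n$, and define

$$\Phi(B)=B\cdot\min(B,n)\cdot\min(B,m).$$

**Theorem 2.** *Suppose $200c_1\rho\sqrt n\le1$. For a protocol of cost $B$, let $p(\mathbf H)$ be its alarm probability when $\Sigma=\mathbf I+\mathbf H$. Then*

$$\big|\mathbb E_\mu\, p(\rho\mathbf G)-p(0)\big|\le\frac1{50}+O\big(\rho^2\sqrt{\Phi(B)}\big).$$

*Without feedback, $\Phi(B)$ can be replaced by $B^2$.*

These anomalies leave every monitor's own distribution unchanged. To prove the theorem, we move from $0$ to $\rho\mathbf G$ along a martingale, so that only the derivatives $\partial^2p/\partial H_{ij}^2$ contribute. We then show that their sum is $O(\sqrt{\Phi(B)})$.

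Theorem 2 gives the lower bounds in Theorem 1. Adding public Gaussian rows with covariance $\Sigma_0-\mathbf I$ turns covariance $\mathbf I+\mathbf H$ into $\Sigma_0+\mathbf H$. Take $\rho=2\theta/n$. For small $c$, on the support of $\mu$,

$$\|\mathbf C\mathbf G\mathbf C\|_F^2\ge\|\mathbf G\|_F^2-2k\|\mathbf G\|_2^2\ge n^2/4,$$

so $\Sigma_0+\rho\mathbf G$ satisfies $\mathcal H_1$. Success therefore requires $\Phi(B)\gtrsim n^4/\theta^4$. The inequalities $\Phi(B)\le nB^2$ and $\Phi(B)\le nmB$ give the two terms of $\Psi$. Without feedback we obtain $B^2\gtrsim n^4/\theta^4$.

### 3.3 Effects of the budget on detection accuracy

For anomalies spread across the network, Theorem 2 is tight with no logarithmic loss. Let $\Sigma_0=\mathbf I$. For $\mathbf H$ with zero diagonal, let $\rho_H^2$ be the average of $H_{ij}^2$ over $i\ne j$. Given $\kappa\ge1$ and $0<\rho\le1$, let $\mathcal A_\kappa(\rho)$ consist of the covariances $\mathbf I+\mathbf H$ with $\rho_H\ge\rho$ and $\max|H_{ij}|\le\kappa\rho_H$.

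**Theorem 3.** *There are constants $c>0$ and $C_\kappa$ such that the following holds for $n\ge2$, $m\ge C_\kappa$ and $1\le B\le mn$, when testing $\mathbf I$ against $\mathcal A_\kappa(\rho)$.*

1. *If $\rho^4\Phi(B)\ge C_\kappa$, a protocol of cost at most $B$ with one round of feedback succeeds.*
2. *If $\rho^4\Phi(B)\le c$ and $\rho^2n\le c$, no protocol of cost $B$ succeeds.*

*Without feedback, both statements hold with $B^2$ in place of $\Phi(B)$.*

Part 2 follows from Theorem 2. Part 1 is proved in Section 6.4.

## 4 Evaluation of the tradeoff

We evaluate the tradeoff analytically. When $B\ge n$, the condition $\rho^2n\le c$ in Theorem 3 is automatic after adjusting constants. The smallest detectable anomaly energy $n^2\rho^2$ then has the following order.

| Budget | With feedback | Without feedback |
|---|---|---|
| $n\le B\le m$ | $n^{3/2}/B$ | $n^2/B$ |
| $B=fmn\ge\max(m,n)$, $f\le1$ | $\dfrac nm\cdot\dfrac1{\sqrt f}$ | $\dfrac nm\cdot\dfrac1f$ |

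At one bit per measurement, both models attain the centralized order $n/m$. Reducing traffic to a fraction $f$ of this costs a factor $1/f$ without feedback, but only $1/\sqrt f$ with it. Further rounds improve this by at most a constant.

Stronger anomalies can be found with fewer bits than there are monitors. For an unlimited window and $n^{-3/4}\le\rho\le\sqrt{c/n}$, the cost is $\Theta(\rho^{-4/3})$ with feedback and $\Theta(\rho^{-2})$ without it.

## 5 Conclusion

We have characterized the communication needed to detect a change in residual covariance. Feedback saves a factor of up to about $\sqrt n$, and one round obtains this saving. Our results assume Gaussian data, independence over time and a known baseline. The upper bounds cover rank-one anomalies, but the hard instances have high rank, so optimality under a rank-one promise remains open. We also leave open the cost for arbitrary localized anomalies with $\theta\gg1$.

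## 6 Appendix

We first collect the Gaussian inequalities that we need. We then prove Theorem 2 and the two upper bounds.

### 6.1 Background

Let $\gamma$ be standard Gaussian measure on $\mathbb R^m$, and let $T_z$ multiply the degree-$d$ Hermite component of a function by $z^d$. For bounded real $f,g$, the function $\langle f,T_zg\rangle=\int fT_zg\,d\gamma$ is analytic on $|z|<1$. For real $z$ it equals $\mathbb Ef(X)g(X')$, where $X,X'$ are standard Gaussian vectors with correlation $z$ in each coordinate.

The density of this pair relative to an independent pair is

$$\mathcal L_z=(1-z^2)^{-m/2}\exp\frac{2zu-z^2v}{2(1-z^2)},\qquad u=\langle X,X'\rangle,\quad v=\|X\|^2+\|X'\|^2.$$

With $W(X)=XX^T-\mathbf I$ and the Frobenius inner product,

$$\partial_z^2\mathcal L_z\big|_{z=0}=u^2-v+m=\langle W(X),W(X')\rangle. \tag{2}$$

**Theorem 4 (Beckner [4]).** *For real $|t|<1$ and $p=1+t^2$, we have $|\langle f,T_{it}g\rangle|\le\|f\|_p\|g\|_p$.*

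**Theorem 5 ([12, Ch. 6] and [6]).** *For an absolute $c>0$, every nonzero polynomial $F$ of degree at most four in independent standard Gaussians satisfies, for all $t>0$,*

$$\Pr\big(|F|>t\|F\|_2\big)\lesssim e^{-c\sqrt t},\qquad \Pr\big(|F|\le t\|F\|_2\big)\lesssim t^{1/4}.$$

We also use the standard level-two inequality: if $\gamma(R)=e^{-\ell}$, then

$$\|\mathbb E[W(X)\mid X\in R]\|_F\le4\ell+1/2. \tag{3}$$

Indeed, diagonalization gives $\mathbb Ee^{\langle W,A\rangle/4}\le e^{1/8}$ for symmetric $A$ with $\|A\|_F=1$. Conditioning on $R$ multiplies this bound by at most $e^\ell$, and Jensen's inequality gives (3).

### 6.2 Analysis of arbitrary protocols

#### 6.2.1 One rectangle

**Lemma 6.** *Let $R,R'\subset\mathbb R^m$ have positive measure. Put $a(z)=\langle1_R,T_z1_{R'}\rangle$, $\ell=-\log a(0)$ and $F=a/a(0)$. Then*

1. *$|F(x+iy)|\le F(x)e^{20\ell y^2}$ for $|x|,|y|<1/2$;*
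2. *$\log F(x)+20\ell x^2$ is convex on $(-1/2,1/2)$.*

*Proof.* Fix $x$. Write

$$X=\sqrt{|x|}\,U+\sqrt{1-|x|}\,V,\qquad X'=\operatorname{sgn}(x)\sqrt{|x|}\,U+\sqrt{1-|x|}\,V',$$

where $U,V,V'$ are standard Gaussian, $U$ is independent of $(V,V')$, and $V,V'$ have correlation $w$. Given $U$, let $f_U(V)$ and $g_U(V')$ be the indicators of $X\in R$ and $X'\in R'$. Then

$$a\big(x+(1-|x|)w\big)=\mathbb E_U\langle f_U,T_wg_U\rangle.$$

Both sides are analytic in $|w|<1$, so the identity holds throughout that disc. Take $w=it$ with $t=y/(1-|x|)$. Theorem 4 and Jensen's inequality give

$$|a(x+iy)|\le\mathbb E_U\big(\|f_U\|_1\|g_U\|_1\big)^{1/(1+t^2)}\le a(x)^{1/(1+t^2)}\le a(x)^{1-4y^2}. \tag{4}$$

Let $\varphi=-\log a$, which is finite and nonnegative on the real interval. Since $\log|a(x+iy)|=-\varphi(x)+y^2\varphi''(x)/2+O(y^4)$, inequality (4) implies $\varphi''\le8\varphi$.

The function $\psi(x)=\varphi(x)+\varphi(-x)$ therefore satisfies $\psi''\le8\psi$, with $\psi(0)=2\ell$ and $\psi'(0)=0$. Variation of constants gives

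$$\varphi(x)\le\psi(x)\le2\ell\cosh(\sqrt8x)\le5\ell.$$

Substituting into (4) proves part 1. The bound $\varphi''\le40\ell$ proves part 2. ∎

#### 6.2.2 One pair of monitors

Let $Z_1,\dots,Z_N$ be independent standard Gaussian vectors in $\mathbb R^m$. Partition $(\mathbb R^m)^N$ into at most $e^L$ rectangles, meaning products of $N$ measurable sets, where $L\ge1$. Let $\Pi=R_1\times\dots\times R_N$ be the cell containing $Z$. Conditional on $\Pi$, the $Z_i$ remain independent. Define

$$W_i=W(Z_i),\qquad K_i=\mathbb E[W_i\mid\Pi],\qquad q_{ij}=\langle K_i,K_j\rangle,\qquad \ell_i=-\log\gamma(R_i).$$

Put $M=\min(L,m)$ and $\beta_{ij}=1+\mathbb E(\ell_i+\ell_j)$. The sum $\sum_i\mathbb E\ell_i$ is the entropy of $\Pi$, so

$$\sum_i\mathbb E\ell_i\le L. \tag{5}$$

**Lemma 7.** *For $i\ne j$, we have $\mathbb E|q_{ij}|\lesssim\beta_{ij}$ and $\mathbb E|q_{ij}|^3\lesssim M^2\beta_{ij}$.*

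*Proof.* Write $q=q_{ij}$ and $\ell=\ell_i+\ell_j$. Let $F$ be the function of Lemma 6 for $R_i,R_j$. For real $x$, we have $F(x)=\mathbb E[\mathcal L_x(Z_i,Z_j)\mid\Pi]$. Thus $\mathbb EF(x)=1$, and (2) gives $q=F''(0)$ and $\mathbb Eq=0$.

By Lemma 6, $q\ge(\log F)''(0)\ge-40\ell$. The positive and negative parts of a centered variable have equal expectations, so $\mathbb E|q|\le80\,\mathbb E\ell$.

For the third moment, set $r=1/(4\sqrt M)$ and $D=F(r)+F(-r)-2$. Again $\mathbb ED=0$. Convexity gives

$$D\ge2\sqrt{F(r)F(-r)}-2\ge2e^{-20\ell r^2}-2\ge-40\ell r^2,$$

so $\mathbb E|D|\lesssim\mathbb E\ell/M$. We claim that

$$|q|^3\le c_2M^3(1+|D|)+\zeta \tag{6}$$

for an absolute constant $c_2$ and a variable $\zeta\ge0$ with $\mathbb E\zeta\lesssim1$.

*Case $M=L$.* On cells with $\ell\le2L$, we have $\ell r^2\le1/8$. The convex function in Lemma 6 vanishes at zero. Hence, for $|x|\le r/3$,

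$$F(x)^3\lesssim\max\{1,F(r),F(-r)\}\lesssim1+|D|.$$

Part 1 of that lemma extends this bound to $|F(z)|^3$ on $|z|=r/3$. Cauchy's estimate now gives $|q|^3\lesssim r^{-6}(1+|D|)$.

For the remaining cells, take $\zeta=|q|^3\,1\{\ell>2L\}$. Each such cell has probability at most $e^{-\ell}$, and $|q|\lesssim\ell^2$ by (3). Thus $\mathbb E\zeta\lesssim e^L\sup_{\ell>2L}\ell^6e^{-\ell}\lesssim1$.

*Case $M=m$.* Let $T=\langle W_i,W_j\rangle=u^2-v+m$, as in (2). On $\{v\le4m\}$,

$$|T|\lesssim m(1+r^2u^2),\qquad \mathcal L_r+\mathcal L_{-r}\ge e^{r|u|-1/4}.$$

So $|T|^3\lesssim m^3(\mathcal L_r+\mathcal L_{-r})$ there. The event $\{v>4m\}$ has probability exponentially small in $m$, and $\mathbb ET^6\lesssim m^{12}$. By Cauchy–Schwarz, $\mathbb E[|T|^3\,1\{v>4m\}]\lesssim1$. Now (6) follows from $|q|^3\le\mathbb E[|T|^3\mid\Pi]$.

To finish, where $|q|^3\le2c_2M^3$ we have $|q|^3\lesssim M^2|q|$. Elsewhere, (6) gives $|q|^3\le2c_2M^3|D|+2\zeta$. Taking expectations proves the lemma. ∎

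**Lemma 8.** *For $i\ne j$, we have $\mathbb E\langle W_i,K_j\rangle^2\lesssim M\beta_{ij}$.*

*Proof.* Let $V=\langle W_i,K_j\rangle$ and fix $t>0$. Within each cell, $V$ depends only on $Z_i$. Split side $i$ into three parts according to whether $V>t$, $V<-t$ or $|V|\le t$.

The result is a partition into at most $3e^L$ rectangles. It has the same $K_j$ and $\ell_j$. The value of $\mathbb E\ell_i$ increases by the conditional entropy of the split, which is at most $\log3$. The new $q_{ij}$ is the mean of $V$ on the new cell, so its magnitude exceeds $t$ whenever $|V|>t$. Lemma 7 and Markov's inequality give

$$\Pr(|V|>t)\lesssim\beta_{ij}\min\{t^{-1},M^2t^{-3}\}.$$

Integrating against $2t\,dt$ proves the claim. ∎

#### 6.2.3 Cancellation across pairs

**Lemma 9.** *Let $\Gamma$ be a graph on $\{1,\dots,N\}$ with maximum degree $d$. If the partition has at most $2^B$ cells and $N\le B$, then*

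$$\mathbb E\Big(\sum_{ij\in\Gamma}q_{ij}\Big)^2\lesssim d\,B\min(B,m).$$

*For a partition produced without feedback by messages of lengths $B_i$, and any $N$, the left side is $\lesssim\sum_{ij\in\Gamma}B_iB_j$.*

*Proof.* For four distinct indices, conditional independence gives

$$\mathbb E\,q_{ij}q_{i'j'}=\mathbb E\langle W_i,W_j\rangle\langle W_{i'},W_{j'}\rangle=0.$$

Only equal or adjacent edges contribute to the square. Hence

$$\mathbb E\Big(\sum_{ij\in\Gamma}q_{ij}\Big)^2=\sum_i\mathbb E\Big(\sum_{j\sim i}q_{ij}\Big)^2-\sum_{ij\in\Gamma}\mathbb Eq_{ij}^2\le\sum_i\mathbb E\Big(\sum_{j\sim i}\langle W_i,K_j\rangle\Big)^2,$$

where we used conditional Jensen. For distinct $i,j,j'$, conditioning on $(\Pi,Z_i)$ shows that

$$\mathbb E\langle W_i,K_j\rangle\langle W_i,K_{j'}\rangle=\mathbb E\langle W_i,W_j\rangle\langle W_i,W_{j'}\rangle=0.$$

By Lemma 8 and (5), with $L=B$, the remaining terms total

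$$\lesssim M\sum_i\sum_{j\sim i}\beta_{ij}\le Md(N+2B)\le3MdB.$$

Without feedback, the $K_i$ are independent and centered, so the $q_{ij}$ are orthogonal. Moreover, $W_i$ is independent of $K_j$, and

$$\mathbb Eq_{ij}^2\le\mathbb E\langle W_i,K_j\rangle^2=2\,\mathbb E\|K_j\|_F^2\lesssim B_j^2.$$

For $B_j\ge1$, the last step uses (3) and $\Pr(\ell_j>B_j+t)\le e^{-t}$. For $B_j=0$, we have $K_j=0$. By symmetry, $\mathbb Eq_{ij}^2\lesssim\min(B_i,B_j)^2\le B_iB_j$. ∎

#### 6.2.4 Proof of Theorem 2

By averaging over the randomness, it suffices to treat deterministic protocols. Their transcripts partition the data space into at most $2^B$ rectangles.

**Reducing the number of monitors.** With feedback, relabel the speakers along each path of the protocol tree in order of first appearance. This permutes the sides of each leaf's rectangle. The null law and the $\mu$-mixture are both invariant under column permutations, so each leaf keeps both of its probabilities. We may therefore assume that only the first $N=\min(n,B)$ monitors speak. Without feedback, take $N=n$. In either case, regard $p$ as a function of $N\times N$ matrices.

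**Bounding the derivatives.** Let $\mathbf H$ be symmetric with zero diagonal and $\|\mathbf H\|_2\le1/2$. Write $\mathbf Y=\xi+Z/\sqrt2$, where $Z$ is standard Gaussian and $\xi$ is independent, with independent rows $N(0,\mathbf I/2+\mathbf H)$. Increasing $H_{ij}=H_{ji}$ by $x$ is equivalent to giving $Z_i,Z_j$ correlation $2x$.

Given $\xi$, the protocol partitions the space of $Z$ into rectangles. Define $q_{ij}$ for this partition. By (2),

$$\partial_{ij}^2p(\mathbf H)=4\,\mathbb E[1\{\text{alarm}\}\,q_{ij}].$$

Applying Lemma 9 for each $\xi$ gives

$$\Big|\sum_{ij\in\Gamma}\partial_{ij}^2p(\mathbf H)\Big|\lesssim\sqrt{d\,B\min(B,m)}. \tag{7}$$

Without feedback, the bound is $(\sum_{ij\in\Gamma}B_iB_j)^{1/2}$.

**Interpolation.** Let the entries of $\mathbf H(t)/\rho$ above the diagonal be independent standard Brownian motions, each stopped on reaching $\pm1$. The limit $\mathbf H(\infty)$ has the law of the leading $N\times N$ block of the unconditioned matrix $\rho\mathbf G$. Let $\tau$ be the first time that $\|\mathbf H(t)\|_2=1/2$. Doob's inequality gives

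$$\Pr(\tau<\infty)\le2c_1\rho\sqrt n\le1/100.$$

The conditioning that defines $\mu$ also removes probability at most $1/100$. Thus $\mathbb E_\mu p(\rho\mathbf G)$ is within $1/50$ of $\mathbb Ep(\mathbf H(\tau))$.

Let $\Gamma_t$ be the graph of entries still moving at time $t$, and let $d_t$ be its maximum degree. Since $p$ is smooth on a neighborhood of the compact set $\{\|\mathbf H\|_2\le1/2\}$, Itô's formula gives

$$\mathbb Ep(\mathbf H(\tau))-p(0)=\frac{\rho^2}2\,\mathbb E\int_0^\tau\sum_{ij\in\Gamma_t}\partial_{ij}^2p(\mathbf H(t))\,dt. \tag{8}$$

The exit time $\sigma$ of Brownian motion from $(-1,1)$ satisfies $\mathbb Ee^\sigma=1/\cos\sqrt2<7$. Edges therefore belong to $\Gamma_t$ independently with probability $\pi_t\le7e^{-t}$. Counting edges gives $\mathbb Ed_t\le N^2\pi_t$. Also $\mathbb Ee^{d_t}\le Ne^{2N\pi_t}$, so $\mathbb Ed_t\le2N\pi_t+\log N$. Using the second bound up to time $2\log N$ and the first afterwards,

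$$\int_0^\infty\sqrt{\mathbb Ed_t}\,dt\lesssim\sqrt N+(\log N)^{3/2}+1\lesssim\sqrt N.$$

By (7), the magnitude of (8) is $\lesssim\rho^2\sqrt{NB\min(B,m)}=\rho^2\sqrt{\Phi(B)}$.

Without feedback, $\mathbb E\sum_{ij\in\Gamma_t}B_iB_j\le\pi_tB^2$, and (8) is $O(\rho^2B)$. ∎

### 6.3 The upper bounds in Theorem 1

Fix an integer $1\le g\le n$. We construct a successful protocol with

$$\text{window}\le\frac{4\Lambda^9n^{3/2}}{\sqrt g\,\theta^2},\qquad \text{cost}\lesssim\frac{\Lambda^{12}n^{3/2}\sqrt g}{\theta^2}. \tag{9}$$

The choice $g=\lceil(4\Lambda^9n^{3/2}/(m\theta^2))^2\rceil$ is at most $n$ and gives the bound on $B_{\rm fb}$. When $g=n$, every monitor will transmit all the measurements used. The coordinator can then compute every statistic itself, which gives the bound on $B_{\rm no}$.

#### 6.3.1 Removing normal traffic

We use barycentric spanners [3]. Among the rows of $\mathbf P$, select a basis of their span with maximum volume. By Cramer's rule, every row is a combination of this basis with coefficients in $[-1,1]$. Remove the selected rows and repeat, for $g$ rounds in total. The selected indices form the pivot set $J$, with $|J|\le gk$.

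For $a\notin J$, averaging the $g$ representations writes row $\mathbf P_a$ as $\alpha\mathbf P_J$ with $\|\alpha\|^2\le k/g$. The minimum-norm representation, given by the pseudoinverse, therefore satisfies $\|\mathbf P_a\mathbf P_J^+\|^2\le k/g$. Define

$$\mathbf z=\mathbf Q\mathbf y:=\mathbf y-\mathbf P\mathbf P_J^+\mathbf y_J,$$

with $\mathbf Q=\mathbf I$ if $k=0$. Monitor $j$ can compute $z_j$ from its own measurement and those of the pivots.

Since $\mathbf P_J$ has rank $k$, we have $\mathbf Q\mathbf P=0$, so $\mathbf Q\mathbf C=\mathbf Q$. Also $\mathbf C\mathbf Q=\mathbf C$. Because $\mathbf P_J\mathbf P_J^+$ is an orthogonal projection, every set $A$ of at most $g$ rows satisfies $\|\mathbf Q_A\|_2\le1+\sqrt{k+1}$. Under $\mathcal H_0$, therefore,

$$\|\operatorname{Cov}(\mathbf z_A)\|_2\le\Lambda,\qquad\|\operatorname{Cov}(\mathbf C\mathbf y)\|_2\le\Lambda. \tag{10}$$

#### 6.3.2 The protocol

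Let $s=\lceil\sqrt{n/g}\rceil$. For each scale $R\in\{1,2,4,\dots\}$ with $R\le2n/g$, draw $\Lambda R$ independent uniform groups $A$ of $g$ anchors, and put

$$b=b_R=\left\lceil\frac{\Lambda^9n^{3/2}}{R\sqrt g\,\theta^2}\right\rceil.$$

These anchors send their first $2b$ measurements. The pivots send their first $2b_1$. The coordinator broadcasts all of these values, and two tests follow. We write $\mathbb E_0$ for expectation under $\mathcal H_0$.

*Local test.* For each anchor $a$ at each scale, monitor $j$ computes

$$S_{aj}=\sum_{t\le b}\big(z_a(t)z_j(t)-\mathbb E_0z_az_j\big).$$

It sends one bit, raising an alarm if any $|S_{aj}|$ exceeds $3\Lambda^3\sqrt b$.

*Global test.* At scales $R\le2s$, monitor $j$ also reports $\sum_tz_a(t)y_j(t)$ for each anchor and each half of the $2b$ steps. For each group $A$, the coordinator can then form the sums $\mathbf U_1,\mathbf U_2$ of

$$\mathbf z_A(t)(\mathbf C\mathbf y(t))^T-\mathbb E_0\,\mathbf z_A(\mathbf C\mathbf y)^T$$

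over the two halves. It computes $T_A=\langle\mathbf U_1,\mathbf U_2\rangle/b$, a split-sample analogue of the statistics in [5, 8]. It raises an alarm if $|T_A|>3\Lambda^4\sqrt{gn}$.

*Precision and cost.* A monitor also raises an alarm if any measurement it uses exceeds $\Lambda^2\sqrt{\lambda_1}$ in magnitude. Otherwise, all quantities are bounded by a fixed power of $\Lambda n\lambda_1/\theta$. Using $O(\Lambda)$ bits per transmitted number then changes each statistic by at most $1$.

The pivots, and the anchors at each scale, send $O(\Lambda^{10}n^{3/2}\sqrt g/\theta^2)$ numbers. The replies contain $O(\Lambda ngs)=O(\Lambda n^{3/2}\sqrt g)$ numbers. There are $O(\log n)$ scales, so (9) holds.

#### 6.3.3 Error probabilities

**False alarms.** For centered jointly Gaussian vectors $U,V$, Wick's formula gives

$$\|\operatorname{Cov}(U\otimes V)\|_F\le\|\operatorname{Cov}U\|_F\|\operatorname{Cov}V\|_F+\|\mathbb EUV^T\|_F^2\le2\|\operatorname{Cov}U\|_F\|\operatorname{Cov}V\|_F.$$

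Under $\mathcal H_0$, the statistics are centered polynomials of degree at most four. By (10),

$$\|S_{aj}\|_2\le\Lambda\sqrt{2b},\qquad\|T_A\|_2=\|\operatorname{Cov}(\mathbf z_A\otimes\mathbf C\mathbf y)\|_F\le2\Lambda^2\sqrt{gn}.$$

By Theorem 5, each statistic or measurement triggers an alarm with probability $O(e^{-c\Lambda})$. There are $(\Lambda n/\theta)^{O(1)}$ of them. For large $c_0$, the false-alarm probability is at most $1/6$.

**Missed detections.** Let $\Delta=\mathbf C(\Sigma-\Sigma_0)\mathbf C$ and $\Delta'=\mathbf Q\Delta\mathbf Q^T$. Let $w_a$ be the squared norm of row $a$ of $\mathbf Q\Delta=\Delta'\mathbf C$, and let $u_a=\max_j(\Delta'_{aj})^2$. Then

$$\mathbb ET_A=b\sum_{a\in A}w_a,\qquad \mathbb ES_{aj}=b\Delta'_{aj},\qquad \sum_aw_a\ge\|\mathbf C\mathbf Q\Delta\|_F^2\ge\theta^2.$$

Since $\Delta'$ is symmetric, the squared norms of any $s$ of its rows sum to at most $s\sum_au_a$. The same bound holds for the sum of the $s$ largest $w_a$. Thus either the remaining $w_a$ sum to at least $\theta^2/2$, or $\sum_au_a\ge\theta^2/(2s)$. Sorting and comparing with the harmonic series gives one of two cases:

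- **(I)** For some $h>s$, there are $h$ monitors with $w_a\ge\theta^2/(\Lambda h)$.
- **(II)** For some $h\ge1$, there are $h$ monitors with $u_a\ge\theta^2/(\Lambda sh)$.

Let $X$ count these $h$ monitors in a random group. Its mean is $\nu=gh/n$, and $\mathbb EX^2\le\nu+\nu^2$. Choose the scale with $\max(1,1/\nu)\le R<2\max(1,1/\nu)$. The Paley–Zygmund inequality gives $\Pr(X>\nu/2)\ge1/(8R)$. With probability at least $1-e^{-\Lambda/8}$, some group at this scale therefore has

$$X\ge\max(1,\nu/2)\ge\nu R/4.$$

Fix such a group $A$. Its choice is independent of the data.

In case (I), $R\le2s$, so the global test is run, and

$$\mathbb ET_A\ge b\,\frac{gR\theta^2}{4\Lambda n}\ge\frac{\Lambda^8\sqrt{gn}}4.$$

In case (II), $R\le2n/h$ and $s\le2\sqrt{n/g}$. Some anchor in $A$ thus has $bu_a\ge\Lambda^8/4$, so $|\mathbb ES_{aj}|\ge\Lambda^4\sqrt b/2$ for some $j$.

In both cases, some tested polynomial has $L^2$ norm at least $\Lambda/6$ times its threshold. By the second inequality in Theorem 5, it fails to trigger an alarm with probability $O(\Lambda^{-1/4})$. For large $c_0$, the missed-detection probability is at most $1/6$. ∎

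### 6.4 The upper bounds in Theorem 3

**One-bit measurements.** Each monitor independently replaces $y_i(t)$ by a random sign $\varepsilon_i(t)$ with conditional mean $\sin y_i(t)$. Let $\eta=\max|H_{ij}|$. Gaussian characteristic functions give, for distinct indices,

$$\mathbb E\varepsilon_i\varepsilon_j=e^{-1}\sinh H_{ij},\qquad \mathbb E\varepsilon_1\varepsilon_2\varepsilon_3\varepsilon_4=\frac{e^{-2}}{16}\sum_{s\in\{\pm1\}^4}s_1s_2s_3s_4\,e^{-\sum_{i<j}s_is_jH_{ij}}=O(\eta^2). \tag{11}$$

The last estimate holds because the constant and linear terms cancel.

**One trial.** Let $B'$ be a sufficiently small fraction of $B$, depending only on $\kappa$. Set

$$N=\lfloor\min(n,B')/2\rfloor,\qquad b=\lfloor\min(m,B')/2\rfloor,\qquad g=\min\{N,\lfloor B'/b\rfloor\}.$$

Since $B^3\ge\rho^4\Phi(B)\ge C_\kappa$ and $m\ge C_\kappa$, we can make $b$ as large as required. Since $B'\le mn$, we have $gb\gtrsim B'\ge N$. Consequently $gNb^2\gtrsim\Phi(B')$, and

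$$S:=b\sqrt{gN}\,\rho_H^2$$

can also be made as large as required under the alternative.

Choose disjoint random sets of $g$ anchors and $N$ responders. The anchors send $2b$ signs each, which are broadcast. Responder $j$ computes

$$T_j=\frac1b\sum_{\text{anchors }a}\Big(\sum_{t\le b}\varepsilon_a(t)\varepsilon_j(t)\Big)\Big(\sum_{b<t\le2b}\varepsilon_a(t)\varepsilon_j(t)\Big).$$

It rounds $T_j/\sqrt g$ to an adjacent integer without bias and sends the result in signed unary. The coordinator obtains an unbiased estimate $\hat T$ of $T=\sum_jT_j$, with rounding variance at most $gN/4$. For a constant $\tau$ chosen below, it raises an alarm if $\hat T\ge\tau\sqrt{gN}$. It also stops and raises an alarm if the replies exceed $\tau N$ bits.

Under the null, $\mathbb ET=0$, $\operatorname{Var}T=gN$ and $\mathbb ET_j^2=g$. The expected total reply length is therefore $O(N)$, and the alarm probability is $O(1/\tau)$.

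**Power.** Under the alternative, the average of $H_{aj}^2$ over anchor–responder pairs has mean $\rho_H^2$ and is at most $\kappa^2\rho_H^2$. It is thus at least $\rho_H^2/2$ with probability at least $1/(2\kappa^2)$. Fix sets with this property.

Let $v=(\varepsilon_a\varepsilon_j)_{a,j}$, with covariance matrix $\Omega$. Independence of the two halves gives

$$\mathbb ET=b\|\mathbb Ev\|^2\gtrsim S\sqrt{gN},$$

$$\operatorname{Var}T=\|\Omega\|_F^2+2b(\mathbb Ev)^T\Omega\,\mathbb Ev\le\|\Omega\|_F^2+2\|\Omega\|_F\,\mathbb ET.$$

By (11),

$$\|\Omega\|_F^2\le\|\mathbb Evv^T\|_F^2\lesssim gN(1+g\eta^2)(1+N\eta^2).$$

Using $\eta\le\kappa\rho_H$ and $g\le N\lesssim gb$, we obtain

$$\frac{\|\Omega\|_F}{\mathbb ET}\lesssim\frac1S+\frac\kappa{\sqrt S}+\frac{\kappa^2}b.$$

For large $C_\kappa$, Chebyshev's inequality shows that the trial raises an alarm with probability at least $0.99$.

Run $\lceil6\kappa^2\rceil$ trials in parallel with independently chosen sets, and take $\tau$ to be a large multiple of $\kappa^2$. The false-alarm probability is at most $0.1$, and the missed-detection probability is at most $e^{-3}+0.01$. The total cost is $O_\kappa(B')$, which is at most $B$ by the choice of $B'$.

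**Without feedback.** Take $g=N=\min\{\lfloor n/2\rfloor,\lfloor B'/b\rfloor\}$, and let both sets send their $2b$ signs. The coordinator computes $T$ directly. Now $Nb\asymp B'$, so $S\gtrsim\rho^2B'$, and the same analysis applies when $\rho^4B^2\ge C_\kappa$. ∎
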